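# Search Curves of Least Degree for Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Feasible methods for minimizing a function of $X\in\mathbb R^{n\times p}$, $n\ge2$, subject to $X^\top X=I$ search along curves in the Stiefel manifold. The Cayley curve of Wen and Yin is a rational function of the step size of degree up to $2p$, and each new step size costs order $np^2$ flops. We ask how simple a search curve can be. For $n\ge 2p+1$, we show that every nonzero tangent direction $D$ is the velocity of a plane circle of radius $\|D\|_F/\|D\|_2$ contained in the manifold. In exact arithmetic, this circle is found with $O(np^2)$ flops and a few spectral decompositions of order $O(p)$. Each trial point on it costs $4np+O(1)$ flops, and exact search for a quadratic objective reduces to a quartic equation. Among update schemes with initial acceleration $O(\|D\|_F^2)$, the least possible degree is $2$ if $n\ge2p+1$ or $n\le3$, and $4$ otherwise. Among schemes that commute with left and right orthogonal transformations, it is $2\min\{p,\lfloor n/2\rfloor\}$, which the Cayley curve attains.

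**Keywords** Orthogonality constraint · Stiefel manifold · Cayley transformation · curvilinear search · exact line search · rational curve

**Mathematics Subject Classification (2020)** 65K05 · 90C30 · 15B10 · 53A07

## 1 Introduction

A feasible method for the problem
$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X),\quad\text{s.t. } X^\top X=I, \tag{1}$$
moves along curves in the Stiefel manifold $\mathcal M_n^p:=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$. Let $X$ be feasible and let $D$ be a tangent direction, which means that $X^\top D$ is skew-symmetric. Up to a sign convention, the method of Wen and Yin [17] uses
$$Y(\tau)=\Big(I-\frac\tau2W\Big)^{-1}\Big(I+\frac\tau2W\Big)X,\qquad W:=DX^\top-XD^\top-X(X^\top D)X^\top. \tag{2}$$
Here $W$ is skew-symmetric and $Y'(0)=WX=D$.

For $p=1$, the curve (2) is a circle. Its points are obtained by adding scalar multiples of two fixed vectors to $X$ [17, Lemma 4], so a search along it is about as easy as a search along a line. For general $p$, the curve can span an affine space of dimension $2p$, and their formula takes $2np^2+O(p^3)$ flops for every new $\tau$.

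In this paper we ask whether this growth with $p$ is forced by the constraints. In particular, does the two-term formula of the vector case have a counterpart for matrices? Such a formula requires a plane, containing a prescribed direction, on which all $p(p+1)/2$ constraints hold along one conic. We show that such a plane exists whenever $p<n/2$.

### 1.1 Planar Updates

Throughout, $n\ge2$ and $1\le p\le n$. A *scheme* assigns to each $X\in\mathcal M_n^p$ and each tangent direction $D\ne0$ a $C^2$ curve $Y:\mathbb R\to\mathcal M_n^p$ with $Y(0)=X$ and $Y'(0)=D$. No continuity in $(X,D)$ is required. We call the scheme

- *planar* if each of its curves lies in a two-dimensional affine subspace of $\mathbb R^{n\times p}$;
- *regular* if $\|Y''(0)\|_F\le L\|D\|_F^2$ with $L$ independent of $X$ and $D$;
- *equivariant* if the curve assigned to $(QXR,QDR)$ is $QY(\tau)R$ for all orthogonal $Q$ and $R$.

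Regularity excludes arbitrarily sharp initial turns. It holds for every smooth retraction, and it is a weak form of a bound used in complexity analysis [4]. The *degree* of a rational curve is the degree of the least common denominator of its entries. The degree of a scheme is the supremum of the degrees of its curves, and is infinite if one of them is not rational.

Our update is
$$Y(t)=X+\frac{\sin\omega t}{\omega}\,D+\frac{1-\cos\omega t}{\omega^2}\,E. \tag{3}$$
The substitution $t=\frac2\omega\arctan\frac{\omega\tau}2$ preserves the first two derivatives at zero and turns (3) into
$$X+\frac{\tau D+\frac12\tau^2E}{1+\frac14\omega^2\tau^2}. \tag{4}$$
For $n\ge2p+1$ and any $\omega\ge\|D\|_2$, Theorem 1 constructs a matrix $E$ that makes (3) feasible for all $t$. No smaller $\omega$ is possible. A quartic construction and matching lower bounds then give the least degree of a scheme in all dimensions (Theorems 4 and 5).

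| | $n\ge2p+1$ or $n\le3$ | $4\le n\le2p$ |
|---|---|---|
| regular schemes | $2$ | $4$ |
| equivariant schemes | $2\min\{p,\lfloor n/2\rfloor\}$ | $2\lfloor n/2\rfloor$ |

The circles lack three properties that (2) has. For $p\ge3$ and $n\ge 2p+1$, a regular planar scheme cannot be equivariant, cannot come from a $C^2$ retraction, and cannot keep the columns of $Y$ in the range of $[X,D]$. Our construction works in a subspace of dimension $2p+1$, which in general adds one vector to that range.

### 1.2 Relationships to Existing Work

#### 1.2.1 Constraint-Preserving Updates

Standard search curves come from geodesics [5], from QR and polar factorizations [1], and from the Cayley transformation [12, 17]. Jiang and Dai [9] place these in a common framework and compare their costs. Jensen and Zimmermann [8] have recently added a retraction with a closed-form inverse. For a general direction, all these formulas take order $np^2$ flops for each new step size.

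Cheaper searches are known in special situations. Plane rotations move along circles, but only in directions generated by a skew-symmetric matrix of rank two; see [13] and [17, Lemma 5]. If $\mathcal F$ depends only on the range of $X$, a preliminary change of basis decouples the columns [5]. Alimisis, Saad and Vandereycken [2] give an efficient exact search for the symmetric eigenvalue problem. We know of no earlier update that covers all tangent directions with curves of degree bounded independently of $p$.

#### 1.2.2 Circles and Rational Curves

Li and Ye [11] classify the rational curves of degree two on the orthogonal group and other classical groups, and factor curves of higher degree into them. The circles of unit quaternions in subsection 2.3 are curves of this kind. Our question concerns rectangular matrices and the least degree compatible with a prescribed velocity. Timorin [15] studies smooth maps that send lines through a point to circles, by means of their quadratic Taylor terms. Proposition 1 follows that idea.

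#### 1.2.3 Matrix Factorizations and Difference Schemes

Every positive semidefinite real $p\times p$ matrix polynomial in one variable has a real polynomial Gram factor with $p+1$ rows. This is due to Blekherman, Plaumann, Sinn and Vinzant [3]; see also Hanselka and Sinn [7]. Part 1) of Lemma 2 is a form of their theorem for polynomials $S_1+t^2S_2$. We need a variant and an explicit construction, and we obtain both by adapting Löwner's formula for rank-one modifications [6].

The scalar functions behind our quartic and higher-order curves are the amplification factors of Lax and Wendroff [10] and of Strang [14]. Completing a contractive function to a norm-preserving one is a standard device in filter design [16].

### 1.3 Applications

On a circle, a polynomial objective of degree $d$ becomes a trigonometric polynomial of degree at most $d$, whatever $n$ and $p$ are. Global minimization along the curve is therefore a root-finding problem of fixed size. For $n\ge2p+1$, this covers heterogeneous quadratic forms $\sum_jx_j^\top A_jx_j$ and weighted Procrustes problems, which are not functions of the range of $X$. It also covers the factored maxcut and nearest correlation matrix models in [17] when the rank is at least three; see subsection 5.2.

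### 1.4 Notation

We write $\operatorname{sym}(A):=\frac12(A+A^\top)$ and $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The vector $e_j$ is the $j$th coordinate vector, and $J_2$ is the rotation of $\mathbb R^2$ by $\pi/2$. Recall that if $S$ is skew-symmetric, then the nonzero eigenvalues of $S^\top S$ have even multiplicity. Operation counts refer to exact arithmetic with square roots. A *small decomposition* is an eigenvalue or singular value decomposition of order $O(p)$.

### 1.5 Organization

Section 2 constructs the circles and the quartic curves, and section 3 proves the lower bounds. Section 4 analyzes steepest descent with exact search on circles. Section 5 treats higher-order curves, more general constraints, and circles through two given points.

## 2 Update Schemes of Low Degree

### 2.1 Feasibility Conditions

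**Lemma 1** *Let $D\neq0$ be tangent at $X\in\mathcal M_n^p$.*

*1) For $\omega>0$, the curve (3) lies in $\mathcal M_n^p$ if and only if*
$$\operatorname{sym}(X^\top E)=-D^\top D,\qquad \operatorname{sym}(D^\top E)=0,\qquad E^\top E=\omega^2D^\top D. \tag{5}$$
*In that case it is a circle of radius $\|D\|_F/\omega$, traversed at speed $\|D\|_F$, and $\omega\ge\|D\|_2$.*

*2) Let $Y$ be a planar $C^2$ curve in $\mathcal M_n^p$ with $Y(0)=X$ and $Y'(0)=D$. Then $Y''(0)=E+cD$ for some $c\in\mathbb R$ and some solution $(E,\omega)$ of (5). In particular, $\|Y''(0)\|_F\ge\omega\|D\|_F$.*

*3) A nonconstant rational curve in $\mathcal M_n^p$ has positive even degree. If the degree is two, the curve is planar.*

*Proof* Part 1): Let $\beta_1$ and $\beta_2$ be the coefficients of $D$ and $E$ in (3). Since $\beta_1^2=2\beta_2-\omega^2\beta_2^2$,
$$Y^\top Y-I=2\beta_2\big(\operatorname{sym}(X^\top E)+D^\top D\big)+2\beta_1\beta_2\operatorname{sym}(D^\top E)+\beta_2^2\big(E^\top E-\omega^2D^\top D\big).$$
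The three scalar functions on the right vanish at $t=0$ to orders $2$, $3$ and $4$, so they are linearly independent. This proves the equivalence. Taking traces in (5) gives $\langle D,E\rangle=0$ and $\|E\|_F=\omega\|D\|_F$, which identifies the circle. For a unit vector $v$,
$$\|Dv\|_2^2=-(Xv)^\top Ev\le\|Ev\|_2=\omega\|Dv\|_2 ,$$
and hence $\omega\ge\|D\|_2$.

Part 2): The plane meets the sphere $\|Y\|_F^2=p$ in a circle, and the curve covers an arc of it. The constraints are polynomial, so they hold on the whole circle. The parametrization of this circle with constant speed and initial velocity $D$ has the form (3), and part 1) applies. Near zero, the given curve is a reparametrization of it with the same initial velocity. Their initial accelerations therefore differ by a multiple of $D$.

Part 3): Write the curve as $\Phi(\tau)/q(\tau)$ in lowest terms, so that $\|\Phi\|_F^2=p\,q^2$. Then $\deg\Phi=\deg q$, and a real root of $q$ would be a root of every entry of $\Phi$. Thus $q$ has no real root, and its degree is even and positive. If the degree is two, then $Y(\tau)-Y(0)=(\tau\Phi_1+\tau^2\Phi_2)/q(\tau)$ for two constant matrices $\Phi_1,\Phi_2$. ∎

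The system (5) has a simple solution when $n\ge3p$. Take $W$ from (2), take $\omega\ge\|W\|_2$, and let $N\in\mathcal M_n^p$ have columns orthogonal to those of $X$ and $D$. Then
$$E=WD+NF,\qquad\text{where } F\in\mathbb R^{p\times p},\quad F^\top F=D^\top(\omega^2I-W^\top W)D, \tag{6}$$
satisfies (5). Without the term $NF$, the update would be $(I+\beta_1W+\beta_2W^2)X$, which is a Lax–Wendroff step and is dissipative. The term $NF$ stores the lost norm in $p$ unused dimensions. We next show that one extra dimension is enough.

### 2.2 Construction of the Circle

Call a pair $(S_1,S_2)$ of symmetric $p\times p$ matrices *balanced* if there are square matrices $P$ and $V$ with
$$S_1=P^\top P,\qquad S_2=V^\top V,\qquad \operatorname{sym}(P^\top V)=0. \tag{7}$$
A rank-one correction balances any positive semidefinite pair.

**Lemma 2** *Let $S_1,S_2\succeq0$.*

*1) There is $\eta\in\mathbb R^p$ such that $(S_1-\eta\eta^\top,\,S_2)$ is balanced.*

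*2) There is $\zeta\in\mathbb R^p$ such that $(S_1-\zeta\zeta^\top,\,S_2-\zeta\zeta^\top)$ is balanced.*

*Proof* Balanced pairs are preserved by simultaneous congruence and by direct sums. For $a,b\ge0$, the scalar pairs $(a,0)$ and $(0,b)$ are balanced. So is $(aI_2,bI_2)$, with $P=\sqrt a\,I_2$ and $V=\sqrt b\,J_2$.

Two positive semidefinite matrices can be diagonalized by one congruence, normalized so that their sum has diagonal entries $0$ or $1$. Split off all pairs of the three types above, and set the corresponding entries of $\eta$ or $\zeta$ to zero. It remains to treat
$$S_1=\operatorname{diag}(a_j),\qquad S_2=I-S_1,$$
where the $a_j\in(0,1)$ are distinct.

We claim that for each $c\in(0,1]$ different from all $a_j$, there is a vector $u$ such that the pair
$$S_1':=S_1-c\,uu^\top,\qquad S_2':=S_2-(1-c)\,uu^\top$$
is balanced. On each side of $c$, list the $a_j$ by increasing distance from $c$. Replace the first by the second, the third by the fourth, and so on, leaving the second, fourth, etc. unchanged. If the last one has no partner, replace it by the endpoint $0$ or $1$ on that side.

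Denote the new values by $\mu_j$. Each new value in $(0,1)$ occurs exactly twice. No value has moved towards $c$, and no $a_j$ lies strictly between $a_i$ and $\mu_i$. Hence every factor in
$$y_j^2:=\frac{\mu_j-a_j}{a_j-c}\prod_{i\ne j}\frac{a_j-\mu_i}{a_j-a_i} \tag{8}$$
is nonnegative, and (8) defines a real vector $y$. Put $u:=y/\sqrt{1+y^\top y}$ and
$$T:=S_1'+S_2'=I-uu^\top=(I+yy^\top)^{-1}\succ0.$$
From $S_1'=S_1-cI+cT$ we obtain $T^{-1}S_1'=S_1+yy^\top(S_1-cI)$. The characteristic polynomial of this matrix is
$$\prod_i(\mu-a_i)-\sum_jy_j^2(a_j-c)\prod_{i\ne j}(\mu-a_i).$$
By (8), it agrees with $\prod_i(\mu-\mu_i)$ at every $a_j$. Both polynomials are monic of the same degree, so they are equal. Therefore $(S_1',S_2')$ is congruent to $(\operatorname{diag}(\mu_j),I-\operatorname{diag}(\mu_j))$, which is a direct sum of balanced pairs. The claim follows.

Part 1): Take $c=1$ and $\eta=u$.

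Part 2): If no $a_j$ equals $\frac12$, take $c=\frac12$ and $\zeta=u/\sqrt2$. Otherwise we may assume $a_1=\frac12$, and we take $\zeta=e_1/\sqrt2$. The corrected pair is $(0\oplus \hat S_1,\,0\oplus \hat S_2)$. Let $\hat\eta,\hat P,\hat V$ come from part 1) applied to $(\hat S_1,\hat S_2)$. Then the corrected pair satisfies (7) with
$$P=\begin{pmatrix}0&\hat\eta^\top\\0&\hat P\end{pmatrix},\qquad V=\begin{pmatrix}0&0\\0&\hat V\end{pmatrix}.\qquad ∎$$

**Theorem 1** *Suppose that $n\ge2p+1$. For every $X\in\mathcal M_n^p$, every tangent direction $D\ne0$ and every $\omega\ge\|D\|_2$, there is a matrix $E$ such that the circle (3) lies in $\mathcal M_n^p$. The columns of $E$ can be taken in any $(2p+1)$-dimensional subspace containing those of $X$ and $D$. Such an $E$ can be computed with $O(np^2)$ flops and a bounded number of small decompositions.*

*Proof* By passing to an orthonormal basis of the subspace, we may assume that $n=2p+1$. We may also assume that $\omega=1$: if $E$ solves (5) for the direction $D/\omega$ and frequency $1$, then $\omega^2E$ solves it for $D$ and $\omega$.

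Let $\mathcal S$ be the orthogonal complement of the range of $D$, so that $\dim\mathcal S\ge p+1$. Let $X_1$ be obtained by projecting the columns of $X$ onto $\mathcal S$. Apply part 2) of Lemma 2 to $S_1=X_1^\top X_1$ and $S_2=I-D^\top D\succeq0$. This gives $\zeta$, $P$ and $V$ with
$$P^\top P+\zeta\zeta^\top=X_1^\top X_1,\qquad V^\top V+\zeta\zeta^\top=I-D^\top D,\qquad\operatorname{sym}(P^\top V)=0. \tag{9}$$
By the first identity, $(Pv,\zeta^\top v)\mapsto X_1v$ is a well-defined isometry from a subspace of $\mathbb R^{p+1}$ into $\mathcal S$. Extend it to all of $\mathbb R^{p+1}$. We obtain a matrix $[N,z]$ with $p+1$ orthonormal columns in $\mathcal S$ such that $X_1=NP+z\zeta^\top$. In particular, $N^\top X=P$ and $z^\top X=\zeta^\top$.

Define
$$\tilde X:=X-z\zeta^\top,\qquad U:=D+NV.$$
The columns of $\tilde X$, $U$ and $D$ lie in the $2p$-dimensional space $z^\perp$. By (9),
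$$\tilde X^\top\tilde X=I-\zeta\zeta^\top=U^\top U,$$
and $\tilde X^\top U=X^\top D+P^\top V$ is skew-symmetric. Consequently, $[\tilde X,U]$ and $[U,-\tilde X]$ have the same Gram matrix. The rule
$$J\tilde X=U,\qquad JU=-\tilde X$$
thus defines an isometry $J$ of their common range, with $J^2=-I$. This range must have even dimension, and so must its orthogonal complement in $z^\perp$. Extend $J$ to that complement by copies of $J_2$, and set $Jz=0$. Then $J$ is skew-symmetric and is an isometry on $z^\perp$.

Let $E:=JD$. Then $D^\top E$ is skew-symmetric and $E^\top E=D^\top D$. Moreover,
$$X^\top E=-(JX)^\top D=-U^\top D=-D^\top D,$$
because $N^\top D=0$. This is (5).

Forming the basis, expressing $X$ and $D$ in it, and mapping $E$ back to $\mathbb R^{n\times p}$ take $O(np^2)$ flops. The remaining steps are simultaneous diagonalizations, the evaluation of (8), and the construction of orthonormal bases and isometries, all in dimension at most $2p+1$. They need $O(p^3)$ flops and a bounded number of small decompositions. ∎

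Once $E$ is known, a trial point (4) costs $4np+O(1)$ flops. The choice $\omega=\|D\|_2$ gives the largest possible radius, $\|D\|_F/\|D\|_2\ge1$. It also gives $\|Y''(t)\|_F\le\|D\|_F^2$ for all $t$, so the scheme is regular with $L=1$.

### 2.3 Quartic Curves in All Dimensions

Without a restriction on $n$, we use a product of two circles in the orthogonal group.

**Theorem 2** *Let $D\ne0$ be tangent at $X\in\mathcal M_n^p$, let $W$ be given by (2), and let $\omega=\|W\|_2$. There is a curve*
$$Y(t)=X+\sum_{l=1}^2\big(\sin(l\omega t)\,D_l+(1-\cos(l\omega t))\,E_l\big) \tag{10}$$
*in $\mathcal M_n^p$ with $Y'(0)=D$ and $\|Y''(t)\|_F\le3\|D\|_F^2$ for all $t$. Its coefficients can be computed with $O(np^2)$ flops and a bounded number of small decompositions.*

*Proof* By scaling, assume that $\omega=1$. Decompose the range of $W$ into orthogonal planes on which $W$ acts as $w_jJ_2$, with $1=w_1\ge\dots\ge w_m>0$. We define an orthogonal matrix $R(t)$ block by block. On the kernel of $W$ it is the identity. If $m$ is odd, it equals $e^{tJ_2}$ on the first plane.

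Group the remaining planes in pairs. A pair with frequencies $w\ge w'$ can be identified with the quaternions in such a way that
$$Wx=a\,\mathbf ix+b\,x\mathbf i,\qquad a=\tfrac12(w+w'),\quad b=\tfrac12(w-w').$$
For $0\le a\le1$, let
$$u_a(t):=1+a\sin t\;\mathbf i+a(1-\cos t)\big(-a+\sqrt{1-a^2}\;\mathbf j\big). \tag{11}$$
Expansion gives $|u_a(t)|=1$ and $|u_a'(t)|=|u_a''(t)|=a$. On this pair of planes, set $R(t)x:=u_a(t)\,x\,u_b(t)$.

The matrix $R(t)$ is orthogonal, and its entries are trigonometric polynomials of degree at most two. Also $R(0)=I$ and $R'(0)=W$. Hence $Y(t):=R(t)X$ has the form (10), and $Y'(0)=D$.

On a pair of planes, $R''(t)$ has spectral norm at most $a+2ab+b\le\frac32w$. Its squared Frobenius norm there is at most $9w^2$, while that of $W$ is at least $2w^2$. On the unpaired plane, the Frobenius norms of $R''(t)$ and $W$ agree. Therefore $\|R''(t)\|_F\le\frac3{\sqrt2}\|W\|_F\le\frac32\|W\|_F^2$, where we used $\|W\|_F\ge\sqrt2$. Finally,
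$$\|W\|_F^2=\|X^\top D\|_F^2+2\|(I-XX^\top)D\|_F^2\le2\|D\|_F^2,$$
which gives the bound on $Y''$. The cost follows because the range of $W$ lies in that of $[X,D]$. ∎

The substitution that led to (4) turns (10) into a rational curve of degree at most four. A trial point costs $8np+O(1)$ flops.

## 3 Lower Bounds

### 3.1 The Need for an Extra Dimension

**Theorem 3** *Suppose that $4\le n\le2p$.*

*1) No planar scheme on $\mathcal M_n^p$ is regular.*

*2) If $n-p\le2\lfloor n/4\rfloor$, then some nonzero tangent direction is tangent to no circle in $\mathcal M_n^p$.*

*Proof* Put $r=n-p\le p$, and suppose first that $r\ge2$. For $0<\epsilon<1$, let
$$X=\begin{pmatrix}I_p\\0\end{pmatrix},\qquad D=\begin{pmatrix}0&0\\\Sigma&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(\epsilon,1,\dots,1)\in\mathbb R^{r\times r}. \tag{12}$$
Assume that $(E,\omega)$ solves (5). By the third equation, the last $p-r$ columns of $E$ vanish. By the first, rows $r+1,\dots,p$ of $E$ vanish, and its upper left $r\times r$ block is $-\Sigma(I+N)\Sigma$ with $N$ skew-symmetric. By the second, its lower left $r\times r$ block is $S\Sigma$ with $S$ skew-symmetric. With $K:=\Sigma(I+N)$, the third equation becomes
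$$K^\top K=\omega^2I-S^\top S. \tag{13}$$

The largest eigenvalue of $S^\top S$ is multiple, so the two smallest singular values of $K$ coincide. Since
$$KK^\top=\Sigma(I+N^\top N)\Sigma\succeq\Sigma^2,$$
the second smallest is at least $1$. Hence $KK^\top\succeq I$. With $\nu:=\|Ne_1\|_2$, we obtain
$$1\le(KK^\top)_{11}=\epsilon^2(1+\nu^2),\qquad \nu^2\le(K^\top K)_{11}\le\omega^2 .$$
It follows that
$$\omega^2\ge\epsilon^{-2}-1. \tag{14}$$

If $r$ is even, there is no solution at all. Indeed, (13) can be written as
$$M_1=M_2+(1-\epsilon^2)vv^\top,$$
where $M_1:=I+N^\top N$, $M_2:=\omega^2I-S^\top S$ and $v:=(I+N)^\top e_1\ne0$. All eigenvalues of $M_1$ and $M_2$ have even multiplicity. In decreasing order, they interlace:
$$\lambda_{2j-1}(M_1)\ge\lambda_{2j-1}(M_2)\ge\lambda_{2j}(M_1).$$
The outer terms are equal, so $M_1$ and $M_2$ have the same spectrum. This contradicts $\operatorname{tr}M_1>\operatorname{tr}M_2$.

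Part 2): Let $r'=2\lfloor n/4\rfloor$ and $p'=n-r'$. Then $2\le r'\le p'\le p$, and $r'$ is even. We have just found a pair $(X',D')$ on $\mathcal M_n^{p'}$ for which (5) has no solution. Write $D'=WX'$ with $W$ skew-symmetric, extend $X'$ by further columns to $X\in\mathcal M_n^p$, and set $D=WX$. The first $p'$ columns of a solution of (5) for $(X,D)$ would be a solution for $(X',D')$.

Part 1): If $r\le1$, part 2) shows that no planar scheme exists. If $r\ge2$, a regular planar scheme would give solutions for (12) with $\omega\le L\|D\|_F\le L\sqrt r$, by Lemma 1. This contradicts (14) for small $\epsilon$. ∎

For $n=2p$, the columns of $X$ and $D$ in (12) span the whole space. Embedding this example shows that, for $p\ge2$ and any $n\ge2p$, a regular planar scheme cannot always stay in the range of $[X,D]$. Thus the dimension $2p+1$ in Theorem 1 cannot be lowered when $p\ge2$.

Part 2) covers the whole range $4\le n\le2p$ except $p=\lceil n/2\rceil$ with $n\equiv2,3\pmod4$. In these cases, (14) excludes a uniform lower bound on the radius. We do not decide whether every direction still has some circle. The next theorem does not depend on this point.

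**Theorem 4** *The least degree of a regular scheme on $\mathcal M_n^p$ is $2$ if $n\ge2p+1$ or $n\le3$, and is $4$ otherwise.*

*Proof* For $n\ge2p+1$, Theorem 1 and (4) give a regular scheme of degree two. For $n\le3$, the matrix $W$ has rank two, so (2) has degree two. It is regular because $Y''(0)=WD$. Theorem 2 gives a regular scheme of degree at most four in all cases. By part 3) of Lemma 1, the degree is at least two, and a scheme of degree less than four is planar. Theorem 3 completes the proof. ∎

### 3.2 Equivariant Schemes

The Cayley curve is optimal among schemes that share its symmetries.

**Theorem 5** *Let $m=\min\{p,\lfloor n/2\rfloor\}$. Every equivariant scheme on $\mathcal M_n^p$ has degree at least $2m$. The scheme (2) is equivariant and has degree $2m$.*

*Proof* Replacing $(X,D)$ by $(QXR,QDR)$ replaces $W$ by $QWQ^\top$, so (2) is equivariant. Its entries have the common denominator $\det(I-\frac\tau2W)$, whose degree is $\operatorname{rank}W\le2m$.

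For the lower bound, choose $X$ block diagonal as follows. If $p\le n/2$, use $p$ blocks $e_1\in\mathbb R^{2\times1}$, followed by zero rows. If $p>n/2$, use $n-p$ such blocks, then $m-(n-p)$ blocks $I_2$, and a final scalar block $1$ if $n$ is odd. In both cases there are $m$ blocks with two rows. Let
$$D=\operatorname{diag}(w_1J_2,\dots,w_mJ_2,0)\,X,$$
where $w_1,\dots,w_m>0$ are linearly independent over $\mathbb Q$. Suppose that the curve $Y$ assigned to $(X,D)$ is rational, with least common denominator $q$.

Changing the signs of both the rows and the columns of block $j$ fixes $(X,D)$, and hence fixes $Y(\tau)$. The columns of $Y(\tau)$ that belong to this block therefore vanish outside its two rows. Regard the first of these columns as a complex number $f_j(\tau)$. Then $f_j$ is rational, has modulus one on $\mathbb R$, and satisfies $f_j(0)=1$ and $f_j'(0)=iw_j$.

Let $z_1,\dots,z_s$ be the distinct roots of $q$ in the upper half-plane. Since $q$ is real and has no real root, the poles of $f_j$ are among the $z_l$ and $\bar z_l$. The identity $f_j(\tau)\overline{f_j(\bar\tau)}=1$ shows that its zeros are the conjugates of its poles, with the same multiplicities. Hence
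$$f_j(\tau)=\prod_{l=1}^s\Big(\frac{1-\tau/\bar z_l}{1-\tau/z_l}\Big)^{k_{jl}},\qquad k_{jl}\in\mathbb Z.$$
Differentiation at zero gives $w_j=2\sum_lk_{jl}\operatorname{Im}(1/z_l)$. Rational independence forces $s\ge m$, and so $\deg q\ge2m$. ∎

For the direction in this proof, the Cayley curve has $f_j=(1+iw_j\tau/2)/(1-iw_j\tau/2)$. These functions and their conjugates have $2m$ distinct poles, so the curve spans an affine space of dimension $2m$.

### 3.3 Smooth Retractions

A retraction at $X$ is a map $\mathcal R$ from the tangent space to the manifold such that $\mathcal R(0)=X$ and the derivative at zero is the identity [1].

**Proposition 1** *If $p\ge3$ and $n\ge5$, there is no $C^2$ retraction at $X$ for which all curves $\tau\mapsto\mathcal R(\tau D)$ are planar.*

*Proof* Suppose that there is one. Let $h(\cdot,\cdot)$ be the first column of its second derivative at zero, which is a symmetric bilinear map. Put $x=Xe_1$. By Lemma 1,
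$$\|h(D,D)\|_2^2=(\omega^2+c^2)\|De_1\|_2^2,\qquad x^\top h(D,D)=-\|De_1\|_2^2,$$
where $c$ and $\omega\ge\|D\|_2$ depend on $D$.

Fix a tangent direction $D_0$ with $\|D_0e_1\|_2=1$. If $Z$ is tangent and $Ze_1=0$, then $h(Z,Z)=0$. Substituting $D=Z+\epsilon D_0$ and letting $\epsilon\to0$ gives
$$2\|h(Z,D_0)\|_2\ge\|Z\|_2,\qquad x^\top h(Z,D_0)=0.$$
Thus $Z\mapsto h(Z,D_0)$ is an injective linear map from a space of dimension $\dim\mathcal M_n^p-(n-1)$ into $x^\perp$. It follows that $\dim\mathcal M_n^p\le2n-2$. However, $\dim\mathcal M_n^p\ge3n-6>2n-2$. ∎

## 4 Curvilinear Search on Circles

In this section, $n\ge2p+1$ and $\mathcal F$ is continuously differentiable. Let $G$ be its Euclidean gradient at $X$, and let $g(X):=G-X\operatorname{sym}(X^\top G)$ be the orthogonal projection of $G$ onto the tangent space.

> **Algorithm 1: Steepest descent with exact search on circles**
>
> Given $X_0\in\mathcal M_n^p$, repeat the following for $k=0,1,\dots$ while $g(X_k)\neq0$.
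> 1. Set $D\leftarrow-g(X_k)$ and $\omega\leftarrow\|D\|_2$.
> 2. Compute $E$ by Theorem 1, and let $Y$ be the circle (3) through $X_k$.
> 3. Find a global minimizer $t_k$ of $\phi(t):=\mathcal F(Y(t))$, and set $X_{k+1}\leftarrow Y(t_k)$.

If $\mathcal F$ is a polynomial of degree $d$, then $\phi$ is a trigonometric polynomial of degree at most $d$ in $\omega t$. It is determined by $2d+1$ equally spaced samples. Unless it is constant, its stationary points correspond to the roots on the unit circle of $z^d\phi'$, a polynomial of degree at most $2d$ in $z=e^{i\omega t}$.

In particular, let $\mathcal F(X)=\frac12\langle X,\mathcal LX\rangle+\langle C,X\rangle$, where $\mathcal L$ is any self-adjoint operator on $\mathbb R^{n\times p}$. Then step 3 solves a quartic equation. An iteration applies $\mathcal L$ only to $D$ and $E$, since $\mathcal LX_{k+1}$ is a linear combination of $\mathcal LX_k$, $\mathcal LD$ and $\mathcal LE$.

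In view of Proposition 1, we prove convergence directly instead of appealing to results on retractions.

**Theorem 6** *Suppose that $\|g(X)-g(X')\|_F\le\Lambda\|X-X'\|_F$ on $\mathcal M_n^p$, with $\Lambda>0$. Then the iterates of Algorithm 1 satisfy*
$$\mathcal F(X_{k+1})\le\mathcal F(X_k)-\frac1{4\Lambda}\|g(X_k)\|_F^2. \tag{15}$$
*Hence the algorithm either stops at a stationary point or has $g(X_k)\to0$. It reaches $\|g(X_k)\|_F\le\epsilon$ within $4\Lambda(\mathcal F(X_0)-\mathcal F_*)/\epsilon^2$ iterations, where $\mathcal F_*$ is the optimal value of (1).*

*Proof* Write $X=X_k$. We first show that $\omega\le2\Lambda$. Choose unit vectors $u,v$ with $Dv=\omega u$. Since $X^\top D$ is skew-symmetric, $u$ is orthogonal to $Xv$. Let $Q$ be the plane rotation by $\pi/2$ that takes $Xv$ to $u$. Then $\|QX-X\|_F\le\|Q-I\|_F=2$. Because $g(QX)$ is tangent at $QX$, we have $u^\top g(QX)v=0$. Therefore
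$$\omega=u^\top\big(g(QX)-g(X)\big)v\le2\Lambda.$$

The velocity $Y'(t)$ is tangent at $Y(t)$, has norm $\|D\|_F$, and satisfies $\langle D,Y'(t)\rangle=\cos(\omega t)\|D\|_F^2$. For $t\ge0$,
$$\phi'(t)=\langle g(X),Y'(t)\rangle+\langle g(Y(t))-g(X),Y'(t)\rangle\le(\Lambda t-\cos\omega t)\|D\|_F^2.$$
Integrate up to $t=1/(2\Lambda)$. Since $\omega t\le1$, we have $\sin(\omega t)/\omega\ge5t/6$, and so
$$\phi(0)-\phi(t)\ge\Big(\frac5{12}-\frac18\Big)\frac{\|D\|_F^2}\Lambda\ge\frac{\|D\|_F^2}{4\Lambda}.$$
This proves (15). The other statements follow by summation. ∎

## 5 Extensions

### 5.1 Higher-Order Curves

With $W$ from (2), the curve $e^{tW}X$ is the geodesic of the canonical metric [5, 12]. It can be matched to any order at a degree independent of $n$ and $p$.

**Proposition 2** *For every integer $d\ge1$, there is a curve $Y(t)$ in $\mathcal M_n^p$ that is a trigonometric polynomial of degree at most $2d$ in $\|W\|_2\,t$ and satisfies $Y(t)=e^{tW}X+O(t^{d+1})$.*

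*Proof* In the proof of Theorem 2, $e^{tW}$ acts on each pair of planes by $x\mapsto e^{\mathbf iat}xe^{\mathbf ibt}$, and $R(t)=e^{tW}$ on the other blocks. It is therefore enough to replace (11) by a trigonometric polynomial $u_a$ of degree at most $d$ with $|u_a|=1$ and $u_a(t)=e^{\mathbf iat}+O(t^{d+1})$.

Let $\ell_{-d},\dots,\ell_d$ be the Lagrange basis polynomials for the nodes $-d,\dots,d$, and put $\alpha(t)=\sum_l\ell_l(a)e^{\mathbf ilt}$. Exactness of interpolation on polynomials of degree $2d$ gives $\alpha(t)=e^{\mathbf iat}+O(t^{2d+1})$. By Strang's theorem [14], $|\alpha(t)|\le1$ for all real $t$ when $0\le a\le1$.

Thus $1-|\alpha|^2$ is a nonnegative trigonometric polynomial of degree at most $2d$. By the Fejér–Riesz theorem, it equals $|\beta|^2$ for a complex trigonometric polynomial $\beta$, whose frequencies we may shift into $[-d,d]$. Since $\beta$ is analytic and $|\beta|^2=O(|t|^{2d+1})$, we have $\beta=O(t^{d+1})$. Take $u_a=\alpha+\beta\mathbf j$. ∎

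### 5.2 Complex and Multiple Constraints

The extra dimension is not needed over the complex numbers.

**Proposition 3** *Let $n\ge2p$, and let $X,D\in\mathbb C^{n\times p}$ satisfy $X^*X=I$, $X^*D+D^*X=0$ and $D\neq0$. For every $\omega\ge\|D\|_2$, there is a matrix $E$ such that (3) satisfies $Y(t)^*Y(t)=I$ for all real $t$.*

*Proof* Part 1) of Lemma 1 holds with conjugate transposes. Every scalar pair $(a,b)$ with $a,b\ge0$ is now balanced, with $P=\sqrt a$ and $V=i\sqrt b$. Hence every Hermitian positive semidefinite pair is balanced. Repeat the proof of Theorem 1 in $\mathbb C^n$ with $\zeta=0$ and without $z$, which only requires $\dim\mathcal S\ge p$. Extend $J$ by $iI$ on the complement of the range of $[X,U]$. ∎

Constraints $X^*MX=K$ with $M,K\succ0$ reduce to the standard ones under the linear map $X\mapsto M^{1/2}XK^{-1/2}$, which preserves the forms (3) and (10).

Next consider several real variables $X_i\in\mathcal M_{n_i}^{p_i}$ with $n_i\ge2p_i+1$. Theorem 1 allows the common frequency $\omega=\max_i\|D_i\|_2$, with $E_i=0$ whenever $D_i=0$. The whole tuple then moves on a single plane circle. In particular, a product of unit spheres in dimensions $n_i\ge3$ admits exact search for a quadratic objective through one quartic equation, however many spheres there are.

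### 5.3 Circles through Two Points

**Proposition 4** *If $n\ge2p+1$, any two distinct points $X,X'\in\mathcal M_n^p$ are the ends of a diameter of a circle in $\mathcal M_n^p$.*

*Proof* Let $C=\frac12(X+X')$ and $H=\frac12(X-X')$. Then $\operatorname{sym}(C^\top H)=0$ and $C^\top C+H^\top H=I$. Put $B=(I-XX^\top)H$, and apply part 1) of Lemma 2 to $(B^\top B,H^\top H)$ to obtain $\eta$, $P$ and $V$. As in Theorem 1, we can write $B=NP+z\eta^\top$, where the $p+1$ columns of $[N,z]$ are orthonormal and orthogonal to those of $X$.

The matrix $Z:=NV$ satisfies $Z^\top Z=H^\top H$. Both $Z^\top H=V^\top P$ and $Z^\top C=Z^\top(X-H)=-V^\top P$ are skew-symmetric. Hence $C+\cos t\,H+\sin t\,Z$ is feasible for all $t$, and it is the required circle. ∎

## 6 Conclusions

The degree of the Cayley curve is forced by its symmetry. Once equivariance is dropped, regular search curves of degree at most four exist in all dimensions, and plane circles suffice exactly when $n\ge2p+1$ or $n\le3$. Trial points then cost $O(np)$ flops, and exact search for a polynomial objective is a root-finding problem whose size depends only on the degree of the objective.

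Setting up these curves costs the same order as one Cayley step. The saving is therefore in repeated trials and exact searches, and none is claimed for an iteration that accepts its first trial point. We have not carried out numerical experiments or a rounding error analysis. The construction in Lemma 2 distinguishes equal from unequal eigenvalues, so the simpler formula (6) may be preferable in floating-point arithmetic when $n\ge3p$.
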